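# Latent SDEs at a Fixed Sampling Interval: Identifiability and the Exact Form of Aliasing under Diffusion Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion shifts identify a latent stochastic differential equation (SDE) when whole continuous paths are observed. The known proof uses quadratic variation, which cannot be measured at a fixed sampling interval. We prove identifiability from the exact law of two consecutive samples, for nonlinear, nonreversible drifts and an arbitrary injective Borel observation map. One regime determines the latent dimension and the latent state up to an affine map in two cases: when the sampling interval times the drift's Lipschitz constant is below $\pi/6$, and, for asymptotically linear drifts, at every interval. Above a finite sampling rate, two regimes also determine the individual coordinates, the drift, and the causal graph. For asymptotically linear drifts, we classify all observationally equivalent models at every interval outside an explicit discrete set. An alias requires both a rotational symmetry of the drift and a plane along which the drift is affine. In particular, leaky tanh networks are identifiable however slowly they are sampled, whereas linear systems can lose both their coordinates and their graph.

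## 1 Introduction

Continuous-time causal representation learning aims to recover hidden dynamical variables, and the influences between them, from nonlinear measurements. Wang, Wang, Li, Gong and Zhang [1] showed that a change in noise amplitudes can achieve this. If two regimes share a drift and have diagonal diffusions with distinct variance ratios, the observed path laws determine the latent coordinates and the drift-Jacobian graph.

**Motivation.** Recordings consist of samples separated by some interval $\Delta>0$. A longer recording determines the transition law at lag $\Delta$ more accurately, but it does not resolve the motion between samples. The theorems of [1] need that motion, and their estimator replaces it by an Euler approximation. It therefore remains to decide whether the data that are actually collected determine the latent continuous-time system.

**Challenges.** At a fixed lag, the transition law is neither explicit nor Gaussian. Its coordinates are dependent, because noise spreads through the graph between samples. The diffusion geometry, which is the starting point of [1], must now be recovered through an unknown observation map. Moreover, identifiability can fail. Even observed linear systems have *aliases*: different generators with the same sampled law [2, 3].

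Our key observation is that a rare transition acts like a short one. A path that travels a distance of order $\lambda$ in time $\Delta$ crosses any fixed region in time of order $1/\lambda$, almost in a straight line. The dependence of its probability on the starting point exposes the straight lines of the latent space.

**Contributions.** ① We prove affine identifiability from one regime and two samples, without even assuming that the observation map is continuous (Theorem 3.1). ② We show that a finite sampling rate gives the conclusions of [1] for general smooth Lipschitz drifts (Theorem 3.2). ③ For asymptotically linear drifts, we give necessary and sufficient conditions for aliasing at arbitrarily long lags (Theorem 3.3), and deduce that nonlinearity removes it (Corollary 3.4).

## 2 Problem setup and target

In regime $e\in\{1,2\}$, the reference model is
$$dz_t^{(e)}=f(z_t^{(e)})\,dt+\Sigma_e^{1/2}\,dW_t^{(e)},\qquad x_t^{(e)}=g(z_t^{(e)}),$$
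with $z_t^{(e)}\in\mathbb R^d$ and $x_t^{(e)}\in\mathbb R^n$. An alternative model $(\tilde f,\tilde\Sigma_e,\tilde g)$ has the same form, with a possibly different latent dimension $\tilde d$. The data are the laws of the pairs $(x_0^{(e)},x_\Delta^{(e)})$.

We call the models **equivalent** if $\tilde d=d$ and there is a map $\varphi(z)=Lz+c$, with $L$ a permutation times an invertible diagonal matrix, such that
$$g=\tilde g\circ\varphi\ \text{ a.e.},\qquad \tilde f\circ\varphi=Lf,\qquad \tilde\Sigma_e=L\Sigma_eL^\top .$$
Then $D\tilde f(\varphi(z))=L\,Df(z)L^{-1}$. Equivalent models therefore have the same graph $\{j\to i:\partial_jf_i(z)\ne0\}$ at corresponding states, up to one permutation.

We measure the speed of the drift by
$$\ell=\sup_z\|\Sigma_1^{-1/2}Df(z)\Sigma_1^{1/2}\|,$$
and define $\tilde\ell$ likewise. These numbers are invariant under affine changes of coordinates.

## 3 Identifiability theory

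### 3.1 Affine identifiability from one regime

**Assumptions.**

> **(A1) Dynamics.** The drifts $f,\tilde f$ are smooth, with bounded derivatives of each positive order. All diffusion covariances are positive definite.
>
> **(A2) Observation.** The maps $g,\tilde g$ are Borel and injective.
>
> **(A3) Equal sampled laws.** The law of $z_0^{(e)}$ has an a.e. positive density, and $(x_0^{(e)},x_\Delta^{(e)})\overset d=(\tilde x_0^{(e)},\tilde x_\Delta^{(e)})$.

The density condition is automatic if the process has run for a positive time before the first sample.

We call $f$ **asymptotically linear** if
$$f(z)=Az+h(z),\qquad h(z)=o(|z|)\ \text{ as }|z|\to\infty .$$
This places no restriction on $f$ in any bounded region. It covers every drift simulated in [1].

**Theorem 3.1 (Affine identifiability from two samples).** *Assume (A1)–(A3) for regime 1. Suppose that either*

- *(a) $\Delta\ell<\pi/6$, or*
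- *(b) $f$ is asymptotically linear and $\Delta>0$ is arbitrary.*

*Then $\tilde d=d$, and $g=\tilde g\circ\varphi$ a.e. for an invertible affine map $\varphi$.*

Neither (a) nor (b) is imposed on the alternative model.

**Proof sketch.** We take test functions $\psi_\lambda$ that favor distant endpoints, and study limits of $\lambda^{-1}\log\mathbb E[\psi_\lambda(z_\Delta)\mid z_0=z]$, up to additive constants. Every such limit is convex in the coordinates of both models. Under (b), the limits include all linear functions of $z$, which forces $\varphi$ to be affine. Under (a), suitable limits are affine along rays. This gives a sign condition on a cubic form built from the second derivative of the coordinate change. The sign condition holds in so many directions that the form vanishes. See Appendix B.2.

### 3.2 General drifts at a finite sampling rate

We now add the separation condition of [1].

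> **(A4) Diffusion shift.** The matrices $\Sigma_e,\tilde\Sigma_e$ are diagonal, and the ratios $r_i=(\Sigma_2)_{ii}/(\Sigma_1)_{ii}$ are pairwise distinct.

**Theorem 3.2 (A finite sampling rate suffices).** *There is $\varepsilon_0>0$, depending only on $d$ and $r_1,\dots,r_d$, with the following property. If (A1)–(A4) hold and $\Delta\max(\ell,\tilde\ell)\le\varepsilon_0$, then the two models are equivalent.*

The conclusion is exact, with no discretization error. The threshold does not depend on higher derivatives of the drifts or on the observation maps.

**Proof sketch.** After affine alignment, both generators commute with the common transition operator. Testing their commutator on rare transitions shows that the drift difference is nearly affine, with an error proportional to the discrepancy between the models. Duhamel's formula then bounds this discrepancy by a small multiple of itself. See Appendix B.3.

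### 3.3 Arbitrary sampling intervals

> **(A5) Long lags.** The drift $f=Az+h$ is asymptotically linear, and no ratio $r_i$ equals 1. For all eigenvalues $\mu,\nu$ of $A$,
> $$\Delta(\mu\pm\nu)\notin2\pi i\mathbb Z\setminus\{0\}.$$

The spectral condition is a version of the nonresonance assumption used for linear systems [2]. It excludes only a discrete set of intervals, and none if $A$ has real spectrum. Again, (A5) concerns only the reference model.

For an invertible affine map $\varphi(z)=Lz+c$, define the discrepancies
$$X(z)=L^{-1}\tilde f(\varphi(z))-f(z),\qquad S_e=L^{-1}\tilde\Sigma_eL^{-\top}-\Sigma_e.\tag{1}$$
Let
$$\mathcal I(f)=\{v\in\mathbb R^d:\partial_vf\text{ is constant}\}$$
be the space of **affine directions** of $f$.

**Theorem 3.3 (Classification of aliases).** *Assume (A1)–(A5), and let $\varphi$ be given by Theorem 3.1. Then:*

1. *The field $X(z)=Bz+\beta$ is affine, its flow at time $\Delta$ is the identity, and it is a symmetry of the drift: $Df\,X=Bf$.*
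2. *The range of each $S_e$ lies in $\mathcal I(f)$.*
3. *For $e=1,2$,*
$$AS_e+S_eA^\top=B\Sigma_e+\Sigma_eB^\top,\qquad\int_0^\Delta e^{tB}S_ee^{tB^\top}dt=0 .$$

*Conversely, suppose that $X$ and symmetric matrices $S_e$ satisfy 1–3, with $\Sigma_e+S_e\succ0$. Then $(f+X,\Sigma_e+S_e)$ and $(f,\Sigma_e)$ have the same transition law at lag $\Delta$, in both regimes.*

Two positive definite matrices can be diagonalized by a common congruence. Every solution of 1–3 with $\Sigma_e+S_e\succ0$ therefore gives an alternative model satisfying (A1)–(A4).

**Proof sketch.** Rare transitions identify the transition law of the linear part. Together with nonresonance, they force the two full generators to commute. In Fourier space, the commutation equations for the two regimes split $h$ into components on which the alias acts as a change of clock. Periodicity excludes every nontrivial change of clock. See Appendix B.4.

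**Corollary 3.4 (Nonlinearity removes aliasing).** *Assume (A1)–(A5). The models are equivalent if either $\dim\mathcal I(f)\le1$, or $f$ commutes with no nonzero affine vector field whose flow is $\Delta$-periodic.*

## 4 Examples and consequences for estimation

**Tanh networks.** Let $f(z)=-\alpha z+C\tanh z$, where $C$ has no zero column. Then $A=-\alpha I$ and $\mathcal I(f)=\{0\}$. If the variance ratios are distinct and different from 1, the coordinates, drift, and graph are identifiable at **every** $\Delta>0$. This includes the nonlinear systems simulated in [1].

**A linear alias.** Fix any $\Delta$, and take $f(z)=-z$ on $\mathbb R^2$, with $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(2,2+\Delta/\pi)$. Conditions 1–3 hold for
$$B=\frac{2\pi}{\Delta}\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\beta=0,\qquad S_1=0,\qquad S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The rotation that diagonalizes $\Sigma_2+S_2\succ0$ mixes the coordinates. The alias has drift matrix $-I+B$, with edges in both directions, while the reference has no cross edges. Thus the conclusion of [1] can fail for sampled data.

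Appending independent coordinates with drift $-z_i+\tanh z_i$ gives such examples with $\dim\mathcal I(f)=2$ for every $d\ge2$. The dimension bound in Corollary 3.4 is therefore sharp.

**Euler fitting.** For a linear drift, let $Q_e$ be the exact transition covariances. Choose $L$ so that both $LQ_eL^\top$ are diagonal. The Euler model with drift matrix $(Le^{\Delta A}L^{-1}-I)/\Delta$ and diffusions $LQ_eL^\top/\Delta$ fits perfectly. Yet $L$ mixes the coordinates unless both $Q_e$ are diagonal. Exact recovery at a fixed lag thus calls for fitting the SDE's own transition law.

## 5 Related work

The closest work is [1], from which we take the model, the separation condition, and the final diagonalization step. It allows continuous drifts but requires continuous paths and $C^2$ diffeomorphic mixing. Hasan et al. [4] identify a latent model up to isometry from consecutive pairs. Their transition is defined by one Euler–Maruyama step, so it is Gaussian. Discrete-time results such as [5, 6] use conditional independence of the latent coordinates, which a sampled coupled SDE generally lacks.

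For observed states, linear aliasing is classical [2, 3]. Fixed-lag identification is known for reversible and scalar diffusions [7, 8, 9], through self-adjoint spectral theory. Gong et al. [10] treat subsampled linear autoregressions with non-Gaussian noise.

Several of our tools are borrowed. The convexity inequality is a large-gradient relative of Hamilton's matrix Harnack estimate [11]. Computing logarithmic heat-kernel derivatives from Cameron–Martin shifts and large deviations follows the short-time analysis of Malliavin and Stroock [12]. We also use the Gärtner–Ellis concentration argument [13], the standard vanishing-viscosity limit, and Van Loan's block exponential [14].

## 6 Discussion and limitations

Diffusion shifts remain informative when quadratic variation is unobservable, and in the class of Theorem 3.3 all their failures are explicit. Three limitations remain. We do not treat long lags for drifts that are not asymptotically linear. At resonant lags, or when some ratio equals 1, we obtain affine identifiability but do not classify the aliases. Finally, the proofs use the tails of the population law and give no finite-sample rate.

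## Appendix A. Notation

We rescale time so that $\Delta=1$. From now on, $x$ denotes a latent starting point. For one regime, $P_t$ is the transition semigroup, $P=P_1$, and $\mathcal L=\frac12\Sigma:\nabla^2+f\cdot\nabla$ is the generator. We write $\operatorname{sym}K=(K+K^\top)/2$ and $\operatorname{osc}a=\sup_{x,x'}\|a(x)-a(x')\|$.

When $\Sigma=I$, Gronwall's inequality gives, on $[0,1]$,
$$\|z\|_\infty\le e^\ell\big(|x|+|f(0)|+\|W\|_\infty\big).\tag{2}$$
The Jacobian $J_t=\partial z_t/\partial x$ solves $\dot J=Df(z)J$, so $\|J_t-I\|\le e^\ell-1$. Higher derivatives in $x$ also have deterministic bounds.

Consequently, $P_t$ preserves the space $\mathcal S$ of smooth functions whose derivatives of every order grow at most exponentially. On this space, $\partial_tP_t=\mathcal LP_t=P_t\mathcal L$. By Girsanov's theorem, transition laws are equivalent to Lebesgue measure.

For an asymptotically linear drift, set $F=e^A$ and $Q=\int_0^1e^{sA}\Sigma e^{sA^\top}ds$.

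## Appendix B. Deferred technical material

### B.1 Auxiliary lemmas

In this subsection $\Sigma=I$. A linear change of coordinates gives the general case.

For a deterministic Lipschitz path $\gamma$, let
$$u_s=\dot\gamma_s+f(z_s)-f(z_s+\gamma_s),\qquad Z^\gamma=\exp\Big(-\int_0^1u\cdot dW-\tfrac12\int_0^1|u|^2ds\Big).$$
The process $u$ is bounded, and $z+\gamma$ solves the SDE driven by $W+\int u\,ds$. Girsanov's theorem gives
$$\mathbb E_{x+\gamma_0}\,\psi(z_1-\gamma_1)=\mathbb E_x[\psi(z_1)Z^\gamma].\tag{3}$$

Call nonnegative random weights $\Psi_\lambda$ **admissible**, with constant $K$, if for all large $\lambda$
$$0<\mathbb E_x\Psi_\lambda^2\le e^{K\lambda^2}(\mathbb E_x\Psi_\lambda)^2<\infty .$$
Let $\mathbb P_x^\lambda$ be the tilted law with density $\Psi_\lambda/\mathbb E_x\Psi_\lambda$, and let $\|\cdot\|_p$ denote its $L^p$ norm.

**Lemma B.1 (Approximate supporting planes).** *For admissible weights and large $\lambda$, the following hold with $C=C(K,\ell,d)$.*

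*(i) If $u$ is progressive and $\int_0^1|u|^2ds\le\kappa^2$, then $\big\|\sup_t|\int_0^tu\cdot dW|\big\|_4\le C\kappa\lambda$.*

*(ii) Suppose $\Psi_\lambda=\psi_\lambda(z_1)$. For $\tau\in(0,1]$, put $q_{\lambda,\tau}=\mathbb E_x^\lambda W_\tau/(\lambda\tau)$. Then $|q_{\lambda,\tau}|\le C/\sqrt\tau$, and for all $v$,*
$$\frac1\lambda\log\frac{P\psi_\lambda(x+v)}{P\psi_\lambda(x)}\ge q_{\lambda,\tau}\cdot v-C\sqrt\tau\,|v|-\frac{C|v|^2}{\tau\lambda}.\tag{4}$$

*Proof.* By Cauchy–Schwarz, $\mathbb P^\lambda_x(E)\le e^{K\lambda^2/2}\mathbb P_x(E)^{1/2}$ for every event $E$. By the exponential martingale inequality, the supremum in (i) exceeds $t$ with tilted probability at most $\sqrt2\exp(K\lambda^2/2-t^2/4\kappa^2)$. Integration proves (i) and the bound on $q_{\lambda,\tau}$.

For (4), use (3) with $\gamma_s=(1-s/\tau)_+v$. Jensen's inequality bounds the logarithm below by $\mathbb E_x^\lambda\log Z^\gamma$, and
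$$\log Z^\gamma=\frac{v\cdot W_\tau}{\tau}+\int_0^\tau\big(f(z+\gamma)-f(z)\big)\cdot dW-\tfrac12\int_0^\tau|u|^2ds .$$
Apply (i) with $\kappa=\ell|v|\sqrt\tau$, and use $|u|\le(\ell+1/\tau)|v|$. ∎

A **bump** is a nonzero smooth function $\psi$ with $0\le\psi\le1$, supported in a ball $\{|z|\le\rho\}$.

**Lemma B.2 (Rare transitions).** *Let $f$ be asymptotically linear. Fix a bump $\psi$ and a vector $\eta$. Put $\psi_\lambda=\psi(\cdot-\lambda Q\eta)$ and $\xi_s=e^{(1-s)A^\top}\eta$. For all $x,x'$, as $\lambda\to\infty$,*
$$\frac{\log P\psi_\lambda(x)}{\lambda^2}\to-\tfrac12\eta^\top Q\eta,\qquad\frac1\lambda\log\frac{P\psi_\lambda(x')}{P\psi_\lambda(x)}\to\eta\cdot F(x'-x).\tag{5}$$
*The weights $\psi_\lambda(z_1)$ are admissible with $K=1+\frac12\eta^\top Q\eta$, and $\|W_t/\lambda-\int_0^t\xi_sds\|_2\to0$ for each $t$.*

*Proof.* Let $I_*=\frac12\eta^\top Q\eta=\frac12\int_0^1|\xi|^2ds$. Let $y$ solve $\dot y=Ay+\xi$ with $y_0=0$, so that $y_1=Q\eta$. Formula (3) with $\gamma=\lambda y$ gives $P\psi_\lambda(x)=\mathbb E_x[\psi(z_1)Z^\gamma]$, where
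$$u=\lambda\xi+h(z)-h(z+\lambda y).$$
Here $u/\lambda$ is bounded and tends to $\xi$ uniformly, almost surely. Thus $\lambda^{-2}\log Z^\gamma\to-I_*$ in probability. Since $\mathbb E_x\psi(z_1)>0$, we get $\liminf\lambda^{-2}\log P\psi_\lambda(x)\ge-I_*$.

For the upper bound, variation of constants gives
$$z_1=Fx+\int_0^1e^{(1-s)A}h(z_s)\,ds+T(W),\qquad T(w)=w_1+\int_0^1Ae^{(1-s)A}w_s\,ds.\tag{6}$$
Fix $\epsilon>0$. By (2) and sublinearity, for large $\lambda$ the event $\psi_\lambda(z_1)>0$ forces $W/\lambda$ into the closed set
$$\Gamma_\epsilon=\{w:|T(w)-Q\eta|\le\epsilon(1+\|w\|_\infty)\}.$$
On $\Gamma_0$, the energy $\frac12\int|\dot w|^2$ has the unique minimizer $w^*_t=\int_0^t\xi_sds$, with value $I_*$. The energy has compact sublevel sets. Hence, as $\epsilon\downarrow0$, its infimum on $\Gamma_\epsilon$ tends to $I_*$. For each $\delta>0$, its infimum on $\Gamma_\epsilon\cap\{\|w-w^*\|_\infty\ge\delta\}$ tends to a larger value.

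Schilder's upper bound [13, Theorem 5.2.3] now gives the first limit in (5), and shows that $W/\lambda\to w^*$ in tilted probability. Admissibility follows from $\psi_\lambda^2\le\psi_\lambda$. Lemma B.1(i) upgrades the convergence to $L^2$.

In (4), let $\lambda\to\infty$ and then $\tau\to0$. The lower limit of the second expression in (5) is at least $\xi_0\cdot(x'-x)$. Exchanging $x$ and $x'$ gives the matching upper limit. ∎

**Lemma B.3 (Operators commuting with one transition).** *Let $\mathcal E=a:\nabla^2+b\cdot\nabla$ have smooth coefficients. Suppose that $a$ is symmetric, that $a,Da,D^2a$ are bounded, and that $|b|+\|Db\|=O(1+|z|)$. Assume $\mathcal EP=P\mathcal E$ on $C_c^\infty$.*

*(i) If $f$ is asymptotically linear, then $a$ is constant.*

*(ii) If $\ell\le1$, then $\operatorname{osc}a\le C_d\,\ell\,\big(\sup\|a\|+\limsup_{|z|\to\infty}|b(z)|/|z|\big)$.*

*Proof.* Replace $\gamma$ by $\epsilon\gamma$ in (3), and differentiate twice at $\epsilon=0$. This is justified because $u$ and its first three derivatives in $\epsilon$ are bounded near $\epsilon=0$. The first two derivatives of $\log Z^{\epsilon\gamma}$ at zero are
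$$-\int(\dot\gamma-Df\,\gamma)\cdot dW,\qquad\int D^2f[\gamma,\gamma]\cdot dW-\int|\dot\gamma-Df\,\gamma|^2ds .$$
Write these as $v\cdot H^0$ and $v^\top R^0v$ when $\gamma_s=(1-s/\tau)_+v$. Write them as $v\cdot H^1$ and $v^\top R^1v$ when $\gamma_s=-(1-(1-s)/\tau)_+v$. Here $R^0,R^1$ are symmetric. For $\phi\in C_c^\infty$ we obtain
$$\begin{aligned}\nabla P\phi(x)&=\mathbb E_x[\phi(z_1)H^0],&\nabla^2P\phi(x)&=\mathbb E_x[\phi(z_1)(H^0\otimes H^0+R^0)],\\ P\nabla\phi(x)&=\mathbb E_x[\phi(z_1)H^1],&P\nabla^2\phi(x)&=\mathbb E_x[\phi(z_1)(H^1\otimes H^1+R^1)].\end{aligned}\tag{7}$$

Fix a unit vector $\eta$. We tilt by a translated bump $\psi_\lambda=\psi(\cdot-y_\lambda)$, chosen so that for every $x$,
$$\limsup_\lambda\|H^0/\lambda-\xi\|_2\le\delta,\qquad\limsup_\lambda\|H^1/\lambda-\eta\|_2\le\delta.\tag{8}$$

In case (i), take $y_\lambda=\lambda Q\eta$. Lemmas B.1(i) and B.2 give (8) with $\xi=F^\top\eta$ and $\delta=C\sqrt\tau$.

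In case (ii), take $y_\lambda=\lambda\eta$ and $\tau=1$. For $\gamma_s=\lambda s\eta$ we have $|u|\le2\lambda$, so $\mathbb E_x[1/Z^\gamma]\le e^{4\lambda^2}$. By (3) and Cauchy–Schwarz, $P\psi_\lambda(x)\ge(P\psi(x))^2e^{-4\lambda^2}$. The weights are therefore admissible with $K=5$. Lemma B.1(i) gives $\|H^j-W_1\|_2\le C_d\ell\lambda$. Also $W_1=z_1-x-\int f(z)\,ds$, so (2) gives $\|W_1-\lambda\eta\|_2\le C_d\ell\lambda+O(1)$. Thus (8) holds with $\xi=\eta$ and $\delta=C_d\ell$.

In both cases $\|R^j\|_1=O(\lambda)$. Let $m$ be the quantity in parentheses in (ii). By (7) and (8),
$$\limsup_\lambda\left|\frac{\mathcal EP\psi_\lambda(x)}{\lambda^2P\psi_\lambda(x)}-\xi^\top a(x)\xi\right|\le C\delta m .$$
For the other side, write
$$\mathcal E\psi_\lambda=\sum_{i,j}\partial_{ij}(a_{ij}\psi_\lambda)+\sum_i\partial_i(b_i'\psi_\lambda)+c'\psi_\lambda,$$
where $b'_i=b_i-2\sum_j\partial_ja_{ij}$ and $c'=O(1+|z|)$. On the support of $\psi_\lambda$, we have $a=a(y_\lambda)+O(\rho)$, $b'=b(y_\lambda)+O(\rho\lambda+1)$, and $c'=O(\lambda)$. Applying (7) term by term gives
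$$\limsup_\lambda\left|\frac{P\mathcal E\psi_\lambda(x)}{\lambda^2P\psi_\lambda(x)}-\eta^\top a(y_\lambda)\eta-\frac{\eta\cdot b(y_\lambda)}\lambda\right|\le C\delta m+O(\rho).$$
The subtracted terms do not depend on $x$. Comparing two starting points and letting $\rho\to0$ yields
$$|\xi^\top(a(x)-a(x'))\xi|\le C\delta m .$$
Since $\eta$ is arbitrary, this proves (ii). Letting $\tau\to0$ proves (i). ∎

### B.2 Proof of Theorem 3.1

**Step 0: Conjugacy of the transition laws.** Whiten each model, so that both covariances are identity matrices. By the Lusin–Souslin theorem, $g$ and $\tilde g$ have Borel images and Borel inverses.

The laws of $z_1$ and $\tilde z_1$ are equivalent to Lebesgue measure. By (A3), $\chi=g^{-1}\circ\tilde g$ is therefore a Borel bijection between conull sets, and it preserves null sets in both directions. In particular, $\tilde z_0$ also has an a.e. positive density. Uniqueness of conditional laws gives a conull set $\Omega$ such that
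$$\tilde P(\psi\circ\chi)(u)=P\psi(\chi(u))\qquad(u\in\Omega)\tag{9}$$
for every nonnegative Borel $\psi$. If $\psi_\lambda(z_1)$ is admissible from $\chi(u)$, then by (9), $\psi_\lambda(\chi(\tilde z_1))$ is admissible from $u$.

**Step 1: Case (b).** Fix $u_0\in\Omega$ and $\eta$, and put $\Phi=\eta\cdot F\chi$. Apply (4) in the alternative model to $\psi_\lambda\circ\chi$, with $\psi_\lambda$ as in Lemma B.2. Pass to a subsequence along which $q_{\lambda,\tau}$ converges. Do the same for $-\eta$. By (5) and (9), there are vectors $q_\tau,q'_\tau$ such that, whenever $u_0+v\in\Omega$,
$$q_\tau\cdot v-C\sqrt\tau|v|\le\Phi(u_0+v)-\Phi(u_0)\le q_\tau'\cdot v+C\sqrt\tau|v| .$$
Since $\Omega$ is dense, $|q_\tau-q'_\tau|\le2C\sqrt\tau$. The middle expression is thus within $3C\sqrt\tau|v|$ of $q_\tau\cdot v$. It follows that $q_\tau$ is Cauchy as $\tau\to0$, and that $\Phi$ is affine on $\Omega$.

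As $F$ is invertible, $\chi$ agrees on $\Omega$ with an affine map. This map is onto because its image is conull. It is injective on a conull set, so by Fubini's theorem its linear part has trivial kernel. This proves (b).

In the remaining steps, assume $\ell<\pi/6$.

**Step 2: The map $\chi$ is smooth.** The vector $J_1^\top\eta$ is the value at $s=0$ of the solution of $\dot\xi=-Df(z_s)^\top\xi$ with $\xi_1=\eta$. It makes an angle at most $\ell$ with $\eta$, and its norm lies in $[e^{-\ell}|\eta|,e^\ell|\eta|]$. Let $\mathcal K_\eta$ be the compact convex hull of all vectors with these two properties. Every $\xi\in\mathcal K_\eta$ is within angle $\ell$ of $\eta$ and satisfies $\xi\cdot\eta\ge c_0|\eta|^2$, where $c_0=e^{-\ell}\cos\ell$.

Take $\psi_\lambda(z)=e^{\lambda\eta\cdot z}$. By (2) and Jensen's inequality, these weights are admissible, with a constant independent of $x$ and of the direction of $\eta$. Define
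$$\Phi_\lambda(x)=\frac1\lambda\log\frac{P\psi_\lambda(x)}{P\psi_\lambda(0)},\qquad\text{so that}\qquad\nabla\Phi_\lambda(x)=\mathbb E_x^\lambda[J_1^\top\eta]\in\mathcal K_\eta.\tag{10}$$
For distinct $u,u'\in\Omega$, let $\eta$ be the unit vector along $\chi(u)-\chi(u')$. Apply (4) in the alternative model with $\tau=1$, and combine it with (9) and (10):
$$c_0|\chi(u)-\chi(u')|\le\Phi_\lambda(\chi(u))-\Phi_\lambda(\chi(u'))\le C|u-u'|+o(1).$$
We may therefore replace $\chi|_\Omega$ by its Lipschitz extension. By continuity, (9) then holds everywhere.

The smooth map $m=P\,\mathrm{id}$ satisfies $\eta^\top Dm\,\eta\ge c_0|\eta|^2$, so it is a global diffeomorphism. By (9), $\chi=m^{-1}\circ\tilde P\chi$, and this is smooth by parabolic regularity.

By Sard's theorem, the critical values of $\chi$ form a null set. By Step 0, so do its critical points. A submersion that is injective on a conull set has zero-dimensional fibers. Hence $\tilde d=d$, and $D\chi$ is invertible a.e.

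**Step 3: The limits are convex and flat along their gradients.** By (2), the convex functions $\eta\mapsto\lambda^{-2}\log\mathbb E_0e^{\lambda\eta\cdot z_1}$ are locally uniformly bounded. Along a sequence $\lambda\to\infty$, they converge to a convex function $\Lambda$. By (10), the same limit holds from any starting point $x$, locally uniformly in $x$.

Fix $\eta\ne0$ at which $\Lambda$ is differentiable, and put $y=\nabla\Lambda(\eta)$. For $t>0$, Jensen's inequality and $e^{|s|}\le e^s+e^{-s}$ give
$$\limsup_\lambda\mathbb E_x^\lambda\big|(z_1)_i/\lambda-y_i\big|\le\max_\pm\frac{\Lambda(\eta\pm te_i)-\Lambda(\eta)\mp ty_i}{t}.$$
The right side tends to zero with $t$. Thus $\mathbb E_x^\lambda|z_1/\lambda-y|\to0$, locally uniformly in $x$.

Along a further subsequence, $f(\lambda y)/\lambda$ converges and $\Phi_\lambda\to\Phi$ locally uniformly. The identity $\mathcal LP\psi_\lambda=P\mathcal L\psi_\lambda$ reads
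$$\frac{\operatorname{tr}\nabla^2\Phi_\lambda}{2\lambda}+\frac{f\cdot\nabla\Phi_\lambda}\lambda+\frac{|\nabla\Phi_\lambda|^2}2=\frac{|\eta|^2}2+\frac{\eta\cdot\mathbb E_x^\lambda f(z_1)}\lambda.\tag{11}$$
Since $f$ is Lipschitz, the right side converges locally uniformly to a constant $E_*$.

Add (4) for $v$ and $-v$, then let $\lambda\to\infty$ and $\tau\to0$. In the reference model, this shows that $\Phi$ is midpoint convex, hence convex. In the alternative model, it shows that $\Phi\circ\chi$ is convex.

By Alexandrov's theorem, $\Phi$ has a second-order Taylor expansion at a.e. $x$. Fix such a point, and put $\xi=\nabla\Phi(x)\in\mathcal K_\eta$. Touch $\Phi$ strictly at $x$ by a quadratic $q$, first from above and then from below. Evaluating (11) at the nearby local extrema of $\Phi_\lambda-q$ gives $|\xi|^2\ge2E_*$ and $|\xi|^2\le2E_*$, respectively.

Hence $|\nabla\Phi|^2=2E_*$ a.e., and $\Phi$ is $|\xi|$-Lipschitz. Together with convexity, this gives $\Phi(x+t\xi)=\Phi(x)+t|\xi|^2$ for $t\ge0$. In particular, $D^2\Phi(x)[\xi,\xi]=0$.

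**Step 4: A cubic form vanishes.** Carry out Step 3 for a countable dense set of $\eta$. For a.e. $u$, the matrix $D\chi(u)$ is invertible and all the resulting functions $\Phi$ have second-order expansions at $\chi(u)$. At such a point, define the cubic form
$$p(\xi)=\xi\cdot D^2\chi(u)[w,w],\qquad w=D\chi(u)^{-1}\xi .$$
For $\xi=\nabla\Phi(\chi(u))$, the convex function $t\mapsto\Phi(\chi(u+tw))$ has second-order coefficient $p(\xi)/2$. Therefore $p\ge0$ at some nonzero vector within angle $\ell$ of each of our $\eta$.

Suppose $p\not\equiv0$. Since $p$ is odd, its minimum on the unit sphere is $-\max|p|$. We use M. Riesz's lemma [15, §5.1]: a nonzero real trigonometric polynomial of degree at most $k$ has no zero at distance less than $\pi/(2k)$ from a point of maximal modulus. Applied on great circles, it shows that $p<0$ on an open cap of radius $\pi/6$. This contradicts $\ell<\pi/6$. Hence $p\equiv0$.

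**Step 5: The map $\chi$ is affine.** Let $G=D\chi^\top D\chi$, which is bounded. By Step 4 and continuity, $w^\top G(u+tw)w$ is independent of $t$ for all $u,w$.

Given $u,u'$, put $w_t=w+(u-u')/t$, so that $u'+tw_t=u+tw$. Then
$$w^\top G(u)w-w_t^\top G(u')w_t=w^\top G(u+tw)w-w_t^\top G(u+tw)w_t\longrightarrow0$$
as $t\to\infty$. Thus $G$ is constant, and it is invertible by Step 2. Finally,
$$2\,\partial_{ij}\chi\cdot\partial_k\chi=\partial_iG_{jk}+\partial_jG_{ik}-\partial_kG_{ij}=0 .$$
So $\chi$ is affine and invertible. Take $\varphi=\chi^{-1}$. ∎

### B.3 Proof of Theorem 3.2

**Step 0: Alignment and the commutator.** This step is also used in Appendix B.4. By Theorem 3.1, we can write the alternative model in the reference coordinates. It then has drift $f+X$ and covariances $\Sigma_e+S_e$, as in (1). By (A3) and continuity, $\tilde P=P$ in each regime. After a diagonal scaling, $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(r_i)$.

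If $X=0$ and $S_1=S_2=0$, the models are equivalent. Indeed, in the original coordinates, $L\Sigma_2\Sigma_1^{-1}L^{-1}=\tilde\Sigma_2\tilde\Sigma_1^{-1}$ is diagonal with simple spectrum, so $L$ maps axes to axes, as in [1].

The linear map
$$K\mapsto\big(\operatorname{sym}(K\Sigma_1),\operatorname{sym}(K\Sigma_2)\big)\quad\text{is injective}.\tag{12}$$
To see this, note that a matrix in its kernel is skew and satisfies $K_{ij}(r_j-r_i)=0$.

Put $\mathcal D_e=\tilde{\mathcal L}_e-\mathcal L_e=\frac12S_e:\nabla^2+X\cdot\nabla$. Both generators commute on $\mathcal S$ with the transition operator of regime $e$. Hence so does $[\mathcal L_e,\mathcal D_e]=a_e:\nabla^2+b_e\cdot\nabla$, where
$$\begin{aligned}a_e&=\operatorname{sym}(DX\,\Sigma_e-Df\,S_e),\\ b_e&=\tfrac12\Sigma_e:\nabla^2X-\tfrac12S_e:\nabla^2f+DX\,f-Df\,X.\end{aligned}\tag{13}$$
These coefficients satisfy the growth conditions of Lemma B.3.

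**Step 1: Both drifts are slow in the same norm.** Let $\varepsilon=\max(\ell,\tilde\ell)$ be small. Below, $C$ depends only on $d$ and the ratios. Terms written $O(\cdot)$ may depend on the models.

In regime 1, Itô's formula gives
$$\eta\cdot(z_1-\mathbb E_xz_1)=\int_0^1\nabla(\eta\cdot P_{1-s}\mathrm{id})(z_s)\cdot dW_s .$$
The integrand is within $|\eta|/2$ of $\eta$. Hence $\frac14\Sigma_1\preceq\operatorname{Cov}_x(z_1)\preceq\frac94\Sigma_1$. The same bounds hold for the alternative model. Therefore $\frac19I\preceq I+S_1\preceq9I$, and $\|D(f+X)\|\le9\varepsilon$. The alternative flow thus satisfies $\|\tilde J_t-I\|\le C\varepsilon$ in both regimes.

**Step 2: The drift discrepancy controls the diffusion discrepancy.** Put $\alpha=\sup\|DX\|$. Duhamel's formula gives
$$0=(\tilde P-P)\psi=\int_0^1P_t\mathcal D_e\tilde P_{1-t}\psi\,dt,\qquad\psi\in\mathcal S.\tag{14}$$
Let $\eta$ be a unit eigenvector of $S_e$ with eigenvalue $\pm\|S_e\|$. Take $\psi(z)=e^{\lambda\eta\cdot z}$, and put $U_t=\tilde P_{1-t}\psi$. Differentiating along the alternative flow gives $|\nabla\log U_t|\le2\lambda$ and
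$$\pm\frac{\mathcal D_eU_t(z)}{U_t(z)}\ge\frac{\lambda^2}4\|S_e\|-2\lambda\alpha|z|-O(\lambda).$$
Since $U_t(z)/U_t(0)$ lies between $e^{-2\lambda|z|}$ and $e^{2\lambda|z|}$, the weights $U_t(z_t)$ are admissible from $x=0$, uniformly in $t$, with constant $C$. By (2) and Lemma B.1(i), $\mathbb E_0^\lambda|z_t|\le C\lambda$ for large $\lambda$. Substituting into (14) and letting $\lambda\to\infty$ gives
$$\|S_e\|\le C\alpha.\tag{15}$$

**Step 3: The drift discrepancy vanishes.** By (13) and (15), $\sup\|a_e\|\le C\alpha$ and $\limsup|b_e(z)|/|z|\le C\alpha$. Lemma B.3(ii) gives $\operatorname{osc}a_e\le C\varepsilon\alpha$. Since $\|Df\,S_e\|\le C\varepsilon\alpha$, (12) yields
$$\operatorname{osc}DX\le C\varepsilon\alpha .$$

Now take $\psi=\mathrm{id}$ in (14). We have
$$\mathcal D_e\tilde P_s\mathrm{id}(z)=\mathbb E_z[\tilde J_s]X(z)+O(1),\qquad\mathbb E_x|z_t-x|\le C\varepsilon|x|+O(1).$$
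Therefore $|X(x)|\le C\varepsilon\alpha|x|+O(1)$. Averaging $DX$ along long rays gives
$$\alpha\le C\varepsilon\alpha+\operatorname{osc}DX\le C\varepsilon\alpha .$$
For small $\varepsilon$, this forces $\alpha=0$. Then $X$ is constant, and $S_e=0$ by (15). With $\psi=\mathrm{id}$, (14) now says that a matrix within $C\varepsilon$ of $I$ annihilates $X$. Hence $X=0$. ∎

### B.4 Proof of Theorem 3.3 and Corollary 3.4

We use the notation of Step 0 in Appendix B.3, together with one more lemma.

**Lemma B.4 (Symmetries are affine).** *Let $f$ be asymptotically linear, and let $b$ be a smooth vector field of at most linear growth. If $b\cdot\nabla$ commutes with $P$ on $C_c^\infty$, then $b$ is affine.*

*Proof.* Let $\Theta_t$ be the flow of $b$, which is complete. For $\psi\in C_c^\infty$, the function $U_t=P(\psi\circ\Theta_t)$ solves $\partial_tU=b\cdot\nabla U$. Hence $P(\psi\circ\Theta_t)=(P\psi)\circ\Theta_t$. This is (9) with $\chi=\Theta_t$. By Step 1 of Appendix B.2, every $\Theta_t$ is affine, and therefore so is $b$. ∎

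*Proof of Theorem 3.3.*

**Step 1: The alternative drift is asymptotically linear.** By Lemma B.3(i), each $a_e$ is constant. The maps $X(R\,\cdot)/R$ are uniformly Lipschitz. Any locally uniform limit $X_\infty$ as $R\to\infty$ vanishes at zero and satisfies, in distributions,
$$\operatorname{sym}(DX_\infty\Sigma_e)=a_e+\operatorname{sym}(AS_e).$$
By (12), $DX_\infty$ is a constant matrix $B$, independent of the subsequence. Thus $X=Bz+k$ with $k=o(|z|)$, and
$$a_e=\operatorname{sym}(B\Sigma_e-AS_e),\qquad\operatorname{sym}(Dk\,\Sigma_e)=\operatorname{sym}(Dh\,S_e).\tag{16}$$

**Step 2: The linear parts commute.** Lemma B.2 now applies to both models. Apply it to $\psi(\cdot-\lambda y)$ for arbitrary $y$. The first limit in (5) gives $\tilde Q_e=Q_e$, and the second gives $e^{A+B}=e^A$. Define
$$M_e=\begin{pmatrix}A&\Sigma_e\\0&-A^\top\end{pmatrix},\qquad N_e=\begin{pmatrix}B&S_e\\0&-B^\top\end{pmatrix}.$$
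The upper right block of $e^{tM_e}$ is
$$\Big(\int_0^te^{sA}\Sigma_ee^{sA^\top}ds\Big)e^{-tA^\top},\tag{17}$$
which is invertible for every real $t\neq0$. The same formula for the alternative model shows that $e^{M_e+N_e}=e^{M_e}$.

By (A5), the exponential is injective on the spectrum of $M_e$. Choosing a branch of the logarithm near each eigenvalue of $e^{M_e}$ expresses $M_e$ as a polynomial in $e^{M_e}$. Therefore $M_e$ commutes with $N_e$, and $e^{N_e}=I$.

Reading off the blocks gives $AB=BA$, $e^B=I$, and condition 3. In particular, $a_e=0$.

**Step 3: The full generators commute.** By Lemma B.4, $b_e$ is affine. Since $AB=BA$, (13) gives
$$b_e(z)=Dk(z)Az-Dh(z)Bz+o(|z|).\tag{18}$$
The functions $Dk(R\,\cdot)$ and $Dh(R\,\cdot)$ tend to zero in distributions. Hence so does $b_e(R\,\cdot)/R$, and $b_e$ is a constant vector $v$.

Now $\partial_v$ commutes with $P$, so $\partial_vP\,\mathrm{id}=v$. By (6), $P\,\mathrm{id}(x)=Fx+o(|x|)$, and therefore $Fv=v$. We have $F-I=(\int_0^1e^{sA}ds)A$, and the first factor is invertible by (A5). Hence $Av=0$.

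The operator $[\partial_v,\mathcal L_e]=(\partial_vf)\cdot\nabla$ also commutes with $P$. By Lemma B.4, the bounded field $\partial_vf$ is constant, so it equals $Av=0$. Thus $\partial_v$ commutes with every $P_t$, and
$$0=P\mathcal D_e-\mathcal D_eP=\int_0^1P_t[\mathcal L_e,\mathcal D_e]P_{1-t}\,dt=P\partial_v.\tag{19}$$
Applying this to linear functions gives $v=0$. So $b_1=b_2=0$.

**Step 4: The nonlinearity splits.** Subtracting the equations $b_e=0$ gives
$$(\Sigma_2-\Sigma_1):\nabla^2k=(S_2-S_1):\nabla^2h .$$
By this equation and (16), the tempered distributions $(p,q)=(\hat h,\hat k)$ solve the linear system
$$\begin{aligned}\operatorname{sym}\big(q(\Sigma_e\omega)^\top\big)&=\operatorname{sym}\big(p(S_e\omega)^\top\big),\qquad e=1,2,\\ \big(\omega^\top(\Sigma_2-\Sigma_1)\omega\big)\,q&=\big(\omega^\top(S_2-S_1)\omega\big)\,p .\end{aligned}\tag{20}$$
Near a frequency at which (20) has only the zero solution, the system has a smooth left inverse, so $\hat h$ vanishes there.

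Suppose instead that $\omega\neq0$ admits a nonzero solution $(p,q)$, which we may take to be real. The first line is the polynomial identity
$$(q\cdot\theta)(\Sigma_e\omega\cdot\theta)=(p\cdot\theta)(S_e\omega\cdot\theta)\qquad(\theta\in\mathbb R^d).$$
In particular, $p\ne0$. If $p$ and $q$ were independent, unique factorization would make $p$ parallel to both $\Sigma_1\omega$ and $\Sigma_2\omega$. By (A4), $\omega$ would lie on a coordinate axis. Since no $r_i$ equals 1, the second line of (20) would then make $q$ a multiple of $p$, a contradiction.

Hence $q=\kappa p$ for some real $\kappa$, and $\omega$ belongs to
$$V_\kappa=\{\omega:S_e\omega=\kappa\Sigma_e\omega\text{ for }e=1,2\}.$$
As $\Sigma_1=I$, the nonzero spaces $V_\kappa$ are finite in number and mutually orthogonal. The support of $\hat h$ lies in $\{0\}\cup\bigcup_\kappa V_\kappa$.

A tempered distribution has finite order. It is therefore annihilated by a power of any polynomial that vanishes on its support [16, Theorem 2.3.3]. For some $j$, this gives:

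- $\partial_v^jh=0$ when $v$ is orthogonal to every $V_\kappa$;
- $\partial_v^j\partial_w^jh=0$ when $v\in V_\kappa$, $w\in V_{\kappa'}$, and $\kappa\neq\kappa'$.

A sublinear function that is polynomial along a line is constant along it. Applying this fact to $h$ and its bounded derivatives reduces both statements to $j=1$. With $\pi_\kappa$ the orthogonal projection onto $V_\kappa$, we obtain
$$h=h(0)+\sum_\kappa h_\kappa,\qquad h_\kappa(z)=h(\pi_\kappa z)-h(0).$$
The rows of $Dh_\kappa$ lie in $V_\kappa$, so $Dh_\kappa S_e=\kappa\,Dh_\kappa\Sigma_e$. By (16), $k-\sum_\kappa\kappa h_\kappa$ has zero symmetrized Jacobian. It is therefore affine, and being sublinear, it is constant.

**Step 5: Only $\kappa=0$ contributes.** Equation (18) now reads
$$\sum_\kappa Dh_\kappa(z)(B-\kappa A)z=o(|z|).\tag{21}$$
Fix $\kappa$, and let $I_\kappa=\{v:\partial_vh_\kappa=0\}$, so that $I_\kappa^\perp\subseteq V_\kappa$. Take $v\in I_\kappa$ and $z,z'\in V_\kappa$. Evaluate (21) at $z+tv$ and at $z'+tv$, and subtract. The terms with other indices contribute $O(1)$. Dividing by $t\to\infty$ gives
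$$\big(Dh_\kappa(z)-Dh_\kappa(z')\big)(B-\kappa A)v=0 .$$
The derivative of $h_\kappa$ along $(B-\kappa A)v$ is thus constant, and by sublinearity it is zero. So $I_\kappa$ is invariant under $B-\kappa A$.

It follows that $I_\kappa^\perp$ is invariant under $(B-\kappa A)^\top$. It is also annihilated by $S_1-\kappa\Sigma_1$. Hence $\{0\}\times I_\kappa^\perp$ is invariant under $N_1-\kappa M_1$, and therefore under
$$e^{N_1-\kappa M_1}=e^{-\kappa M_1}.$$
If $\kappa\neq0$, invertibility of (17) forces $I_\kappa^\perp=\{0\}$, so $h_\kappa=0$.

Consequently $k$ is constant and $Dh\,S_e=0$. This proves condition 2 and shows that $X$ is affine. The equation $b_e=0$ becomes $Df\,X=Bf$.

**Step 6: Periodicity and the converse.** Suppose that $X$ is affine, $Df\,X=Bf$, conditions 2 and 3 hold, and $\Sigma_e+S_e\succ0$. Then $Df\,S_e=AS_e$, and (13) gives $[\mathcal L_e,\mathcal D_e]=0$. By the Duhamel identity used in (19), $\mathcal D_e$ commutes with every $P_t$.

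The operator $\mathcal D_e$ preserves each space of polynomials of bounded degree. For a polynomial $\psi$, the function $P_te^{t\mathcal D_e}\psi$ solves the backward equation for $\mathcal L_e+\mathcal D_e$, so it equals $\tilde P_t\psi$.

Let $\Theta_t$ be the flow of $X$. Mehler's formula gives
$$e^{\mathcal D_e}\psi=\big(e^{\frac12R_e:\nabla^2}\psi\big)\circ\Theta_1,\qquad R_e=\int_0^1e^{tB}S_ee^{tB^\top}dt .$$
This formula is standard for $S_e\succ0$, and it extends to all symmetric $S_e$ by analyticity. Condition 3 says that $R_e=0$. Therefore
$$\tilde P\psi=P(\psi\circ\Theta_1)\qquad\text{for every polynomial }\psi.\tag{22}$$

In the direct part of the theorem, $e^B=I$, so $\Theta_1$ is a translation. Since $\tilde P=P$, (22) for linear $\psi$ shows that $\Theta_1$ is the identity. This completes condition 1.

In the converse, $\Theta_1$ is the identity by assumption. By (22), the two transition laws have the same moments. They have Gaussian tails by (2), so they are equal. ∎

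*Proof of Corollary 3.4.* Under the second hypothesis, condition 1 gives $X=0$. The integral in condition 3 then gives $S_e=0$.

Now suppose $\dim\mathcal I(f)\le1$. Differentiating $Df\,X=Bf$ along $v\in\mathcal I(f)$ gives $Df\,Bv=BAv$. Hence $\mathcal I(f)$ is invariant under $B$. Since $e^B=I$, the only possible real eigenvalue of $B$ is zero. So $B$ vanishes on $\mathcal I(f)$, and condition 2 gives $BS_e=0$.

The integral in condition 3 then equals $S_e$, so $S_e=0$. The first equation in condition 3 and (12) give $B=0$. Periodicity gives $\beta=0$.

In both cases $X=0$ and $S_1=S_2=0$, so the models are equivalent by Step 0 of Appendix B.3. ∎
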